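\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\eps{\varepsilon}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\supp{supp}

\title{Polymatroids whose modular cuts are all principal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a polymatroid principal if all of its modular cuts are principal. On at
most five elements such polymatroids are known to have only modular pairs of
flats. We prove the same on any number of elements for those that satisfy
the Zhang--Yeung inequality, in particular for the almost entropic ones. In
contrast, every polymatroid is a restriction of a finite principal
polymatroid, and the number of principal extremal rays on $n$ elements is at
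least doubly exponential in $\sqrt n$.
\end{abstract}

\section{Introduction}

A polymatroid is \emph{flat-modular} if any two of its flats form a modular
pair. We call it \emph{principal} if each of its modular cuts is principal;
such matroids are called ``only trivially extendable'' in \cite{hw}. Sticky
polymatroids, over which amalgamation is always possible, lie between these
two classes \cite{convolution}. To show that sticky polymatroids are
flat-modular, Csirmaz \cite{five} studied the following stronger assertion.

\smallskip
\noindent$(*)$ \emph{Principal polymatroids are flat-modular.}
\smallskip

\noindent
He proved it on ground sets of size at most five, and also for the class he
called linear polymatroids, which contains all conic combinations of linearly
representable ones. Whether $(*)$ has a counterexample was asked in
\cite{convolution}. For matroids, Hochst\"attler and Wilhelmi \cite{hw}
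showed that $(*)$ is equivalent to the sticky matroid conjecture of Poljak
and Turz\'ik \cite{pt}. A proof of that conjecture has been announced by Shin
\cite{shin}; it is not used here.

In this note we ask how being principal is related to information
inequalities. Does $(*)$ hold for entropy functions? In the other direction,
does being principal impose any condition on the restrictions of a
polymatroid? The answers are yes and no, respectively.

\begin{itemize}
\item
$(*)$ holds for every polymatroid whose subsets satisfy the Zhang--Yeung
inequality, and for every polymatroid whose subsets satisfy the Ingleton
inequality. In particular, it holds for all almost entropic polymatroids.
More precisely, a principal polymatroid is flat-modular if and only if it
avoids a certain configuration of four flats (Theorem \ref{thm:zy}).
\item
Every polymatroid is a restriction of a finite counterexample to $(*)$. For
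an integer polymatroid of rank $r\ge2$ the counterexample can be chosen
extremal, half-integer, and of rank $r$ (Theorem \ref{thm:universal}).
\item
On $n\ge144$ elements at least $2^{2^{\lfloor\sqrt n/6\rfloor}}$ extremal
rays are counterexamples to $(*)$, while at most $2^{n^2}$ principal extremal
rays satisfy the Zhang--Yeung inequality (Theorem \ref{thm:count}).
\end{itemize}

The last result concerns the method of \cite{five}, which discards the
non-principal extremal rays and inspects the rest. A second test used there
is meant for a smallest counterexample, and this turns out to have six
elements. We make no claim that any of our counterexamples is sticky.

\smallskip

The closest predecessor of Theorem \ref{thm:zy} is \cite[Corollary 2]{hw}: a
principal matroid of rank four satisfying the bundle condition is modular;
see also Kahn \cite{kahn}. Our proof imitates the classical use of the
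Veblen--Young triangle axiom, with join-irreducible lattice elements in place
of points, as in the geometric description of modular lattices \cite{hpr}.
The argument of \cite{five} for linear polymatroids does not apply, because
entropic polymatroids need not be linear in that sense.

Theorem \ref{thm:universal} has two predecessors. Every matroid extends to a
principal matroid of the same rank, but the extension may be infinite
\cite[Theorem 12]{hw}. In rank three a finite extension exists by the recent
theorem that simple rank-three matroids embed in finite projective planes
\cite{eew}. Allowing half-integers gives finite extensions in every rank.
These cannot always be matroids unless the sticky matroid conjecture fails,
as the V\'amos matroid has no flat-modular extension.

\smallskip

From now on all ground sets and lattices are finite. For subsets of a ground
set $AB$ stands for $A\cup B$, and for elements of a lattice $xy$ stands for
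$x\wedge y$.

Section \ref{sec:def} gives the definitions and translates them to the
reversed lattice of flats. Section \ref{sec:spaces} attaches a principal
polymatroid to each linear space. The lemmas of Section \ref{sec:lemmas}
analyze a minimal counterexample to the first theorem, and the three theorems
are proved in Section \ref{sec:final}.

\section{Definitions}\label{sec:def}

A \emph{polymatroid} $(f,M)$ is a monotone submodular real function $f$ on
the subsets of $M$ with $f(\emptyset)=0$. Its \emph{rank} is $f(M)$. The
polymatroids on $M$ form a pointed rational polyhedral cone $\Gamma_{\!M}$,
and those spanning an extremal ray of this cone are \emph{extremal}.

The \emph{closure} of $A$ is $\cl(A)=\{i:f(A\cup\{i\})=f(A)\}$, and $A$ is a
\emph{flat} if $A=\cl(A)$. The pair $(A,B)$ is \emph{modular} if
$$
 \delta_f(A,B)=f(A)+f(B)-f(AB)-f(A\cap B)
$$
is zero. A \emph{modular cut} is a non-empty, upward closed family of flats
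which contains the intersection of each modular pair of its members. It is
\emph{principal} if it has a smallest member. A \emph{counterexample} to
$(*)$ is a principal polymatroid that is not flat-modular.

\subsection{V\'amos quadruples}

For arbitrary, not necessarily disjoint, subsets put
\begin{align*}
 f(A,B)&=f(A)+f(B)-f(AB),\\
 f(A,B|C)&=f(AC)+f(BC)-f(ABC)-f(C).
\end{align*}
The \emph{Ingleton expression} $[A,B,C,D]$ is
$$
 -f(A,B)+f(A,B|C)+f(A,B|D)+f(C,D).
$$
The polymatroid satisfies the \emph{Ingleton inequality} if this is
non-negative for all subsets $A,B,C,D$. It satisfies the \emph{Zhang--Yeung
inequality} if, for all subsets,
$$
 [A,B,C,D]+f(A,B|C)+f(A,C|B)+f(B,C|A)\ge0 .
$$
A polymatroid is \emph{entropic} if its values are the joint Shannon
entropies of a family of random variables, and \emph{almost entropic} if it
is a limit of entropic ones. Almost entropic polymatroids satisfy the
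Zhang--Yeung inequality \cite{zy}.

Flats $A,B,C,D$ form a \emph{V\'amos quadruple} if
\begin{gather*}
 f(A,B|C)=f(A,C|B)=f(B,C|A)=0,\\
 f(A,B|D)=0,\qquad f(C,D)<f(A,B).
\end{gather*}
Such a quadruple violates both inequalities. The basic example is given by
the four elements of the extremal polymatroid $\mathcal M_{11}$ of
\cite{five}.

In \cite{five} a polymatroid is called \emph{linear} if for no non-modular
pair $(X,Y)$ can $X\cap Y$ be reached from $X$ and $Y$ by taking supersets
and intersections of modular pairs. A standard Ingleton-violating
distribution shows that this can fail for entropic polymatroids. Let $c,d$ be
independent fair bits, $a=\max(c,d)$, and $b=\min(c,d)$. The pair $(a,b)$ is
not modular, but $f(a,b|c)=f(a,b|d)=f(c,d)=0$. Thus from $a$ and $b$ one
reaches $c$ and $d$, and then the empty set.

\subsection{Corank lattices}

Let $L$ be a lattice with bottom $0$ and top $1$, and let $g$ be a strictly
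increasing real function on $L$ with $g(0)=0$. Write
$$
 h(x,y)=g(x)+g(y)-g(xy).
$$
We call $(L,g)$ a \emph{corank lattice} if $h(x,y)\le g(x\vee y)$ for all
$x,y$, and call the pair $(x,y)$ \emph{modular} if equality holds. A
\emph{modular ideal} is a non-empty, downward closed subset of $L$ which
contains the join of each modular pair of its members. The corank lattice is
\emph{principal} if every modular ideal has a largest member. The next
proposition is the usual correspondence between polymatroids and lattices,
with the order reversed.

\begin{proposition}\label{prop:dictionary}
Let $(L,g)$ be a corank lattice and $\sigma:M\to L$. Put
$\sigma(A)=\bigwedge_{i\in A}\sigma(i)$, where $\sigma(\emptyset)=1$, and
suppose that each element of $L$ has this form. Then
$$
 f(A)=g(1)-g(\sigma(A))
$$
is a polymatroid, and $\sigma$ is an order-reversing bijection from its flats
to $L$. Modular pairs correspond to modular pairs, and modular cuts to
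modular ideals. Every polymatroid arises in this way.
\end{proposition}
\begin{proof}
The function $f$ is monotone, and it is submodular since
$\sigma(AB)=\sigma(A)\sigma(B)$ and
$\sigma(A\cap B)\ge\sigma(A)\vee\sigma(B)$. Let $F_x=\{i:x\le\sigma(i)\}$.
Then $\sigma(F_x)=x$, and $\cl(A)=F_{\sigma(A)}$ as $g$ is strictly
increasing. Also $F_x\cap F_y=F_{x\vee y}$, whence
$\delta_f(F_x,F_y)=g(x\vee y)-h(x,y)$. For the last statement order the flats
by reverse inclusion, and take $g(F)=f(M)-f(F)$ and $\sigma(i)=\cl(\{i\})$.
\end{proof}

\begin{proposition}\label{prop:h}
In a corank lattice let $z\le y$.
\begin{itemize}
\item[(a)] $0\le h(x,y)-h(x,z)\le g(y)-g(z)$.
\item[(b)] If $(x,z)$ is modular, then $h(x\vee z,y)=h(x,y)$.
\end{itemize}
\end{proposition}
\begin{proof}
The difference in (a) equals $g(y)-h(xy,z)$, and
$g(z)\le h(xy,z)\le g(y)$. In (b) we have $(x\vee z)y\ge xy\vee z$, thus
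$$
 g((x\vee z)y)\ge h(xy,z)=g(xy)+g(x\vee z)-g(x).
$$
This gives $h(x\vee z,y)\le h(x,y)$, and (a) gives the converse.
\end{proof}

\begin{proposition}\label{prop:triangle}
If a polymatroid has no V\'amos quadruple, then its corank lattice has the
following property.
\begin{itemize}
\item[(T)] Let $x,y,z$ be pairwise modular, $a=x\vee z$, $b=y\vee z$, and
$c=x\vee y$. If $d$ is the join of a modular pair with one member below $a$
and the other below $b$, then $h(c,d)\le h(a,b)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $A,B,C,D$ be the flats corresponding to $a,b,c,d$. Then
\begin{equation}\label{eq:translate}
\begin{split}
 f(A,B)&=g(1)-h(a,b),\\
 f(A,B|C)&=g(c)-h(ac,bc).
\end{split}
\end{equation}
As $g(c)=h(x,y)\le h(ac,bc)\le g(c)$, we get $f(A,B|C)=0$. The same argument
applied to $b$, $a$ and $d$ shows that $f(A,C|B)$, $f(B,C|A)$ and $f(A,B|D)$
vanish. Therefore $f(C,D)\ge f(A,B)$, as claimed.
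\end{proof}

\section{Linear spaces}\label{sec:spaces}

A \emph{linear space} is a non-empty set $P$ of points with a family of
subsets, called lines, such that each line has at least two points and any
two points lie on exactly one line. A \emph{subspace} is a set that contains
the line through any two of its points. The subspaces form a lattice in which
the meet is the intersection. Define $g$ on this lattice by recursion: it is
$0$ on the empty set, $1$ on single points, and for larger subspaces
\begin{equation}\label{eq:recursion}
 g(S)=\max\{h(T,T'):T,T'\subsetneq S\text{ are subspaces}\}.
\end{equation}
Thus $g$ is integer valued, and equals $2$ on lines.

\begin{claim}\label{claim:principal}
The subspaces form a principal corank lattice. Each subspace with at least
two points is the join of a modular pair of smaller subspaces.
\end{claim}
\begin{proof}
Let $|S|\ge2$. If $T\subsetneq S$ and $p\in S-T$, then
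$g(S)\ge h(T,\{p\})=g(T)+1$, so $g$ is strictly increasing. Incomparable
subspaces are properly contained in their join, hence this is a corank
lattice. A pair attaining the maximum in \eqref{eq:recursion} satisfies
$g(S)=h(T,T')\le g(T\vee T')\le g(S)$, so it is modular and its join is $S$.

Let $I$ be a modular ideal and $S$ be the union of its members. Any two
points form a modular pair, thus $S$ is a subspace. By induction and the
previous paragraph, all subspaces of $S$ are in $I$. So $S$ is the largest
member of $I$.
\end{proof}

Let $(H_i)_{i\in M}$ be a list of subspaces such that every subspace is the
intersection of some of them. By Proposition \ref{prop:dictionary},
\begin{equation}\label{eq:space}
 f(A)=g(P)-g\Big(\bigcap_{i\in A}H_i\Big)
\end{equation}
is a principal polymatroid. Call the space \emph{connected} if any two of its
points are linked by a chain of lines having at least three points each.

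\begin{claim}\label{claim:extremal}
If the space is connected, then \eqref{eq:space} is extremal.
\end{claim}
\begin{proof}
Let $f=f_1+f_2$ with polymatroids $f_1,f_2$. Each instance of monotonicity or
submodularity which is tight for $f$ is tight for $f_1$. Thus
$f_1(A)=f_1(\cl(A))$, where the closure is taken in $f$. Moreover,
$g_1(S)=f_1(M)-f_1(F_S)$ satisfies $g_1(\emptyset)=0$ and
$$
 g_1(T\vee T')=g_1(T)+g_1(T')-g_1(T\cap T')
$$
whenever $(T,T')$ is modular for $g$. In particular, $g_1(p)+g_1(p')$ is the
same for all pairs of distinct points of a line. By connectivity $g_1$ takes
a single value $\lambda$ on the points. Induction using Claim
\ref{claim:principal} gives $g_1=\lambda g$, hence $f_1=\lambda f$.
\end{proof}

\begin{claim}\label{claim:nonmodular}
If the subspace spanned by some line and some point contains two disjoint
lines, then \eqref{eq:space} is a counterexample to $(*)$.
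\end{claim}
\begin{proof}
The line and the point have $h\le3$, while their join has $g\ge4$.
\end{proof}

For example, take two three-point lines with a common point, and join the
remaining pairs by four two-point lines. Any three non-collinear points span
the space, and each point is an intersection of lines. So the six lines can
serve as the list $(H_i)$. Two of them are disjoint, thus $(*)$ fails on six
elements, and the bound five in \cite{five} is sharp.

\section{Main lemmas}\label{sec:lemmas}

Throughout this section $(L,g)$ is a principal corank lattice with property
(T). We assume that it has a non-modular pair, and that every non-modular
pair has join $1$. The lemmas will lead to a contradiction.

For $x\ne1$ the function $g$ is a strictly increasing valuation on $[0,x]$,
so this interval is a modular lattice \cite{birkhoff}. In a modular lattice
$y$ covers $yz$ if and only if $y\vee z$ covers $z$. The unique lower cover
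of a join-irreducible element $p$ is denoted by $p_*$.

Let $\mu$ be the minimum of $h$ on the non-modular pairs. Then $\mu<g(1)$.
Thus a pair with $h<\mu$ is modular, and the join of a modular pair with
$h\le\mu$ differs from $1$.

\begin{lemma}\label{lemma:irreducible}
If $p$ and $q$ are join-irreducible and $h(p,q)\le\mu$, then $(p,q)$ is a
modular pair.
\end{lemma}
\begin{proof}
Suppose not. Then $p\vee q=1$, $h(p,q)=\mu$, and $p,q$ are incomparable, so
$pq=p_*q=pq_*$. Hence $h(p,q_*)$ and $h(p_*,q)$ are smaller than $\mu$, and
these two pairs are modular. Put
$$
 a=p\vee q_*,\qquad b=p_*\vee q,\qquad m=p_*\vee q_* .
$$
Neither $a$ nor $b$ equals $1$, but $a\vee b=1$. Two applications of
Proposition \ref{prop:h}(b) give $h(a,b)=\mu$. As $b\ne1$, we have
$p\not\le m$, so $pm=p_*$ and $a=p\vee m$ covers $m$. Likewise $b$ covers
$m$.

The set $[0,a]\cup[0,b]$ has no largest member, thus it is not a modular
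ideal. So there is a modular pair $x\le a$, $y\le b$ whose join $c$ is below
neither $a$ nor $b$. Here $c\ne1$ since $h(x,y)\le\mu$. Neither $x$ nor $y$
is below $m$, therefore
$$
 ac\vee m=a,\qquad bc\vee m=b .
$$
It follows that $c\vee m=1$, hence $cm<m$. Choose $m'\ge cm$ covered by $m$,
and let $a'=ac\vee m'$. In the modular lattice $[0,a]$ we have
$a'm=acm\vee m'=m'$ and $a'\vee m=a$, so $a$ covers $a'$. Consequently $pa'$
is either $p$ or is covered by $p$. In both cases $p_*\le a'$, and so
$p_*\le a'm=m'$. By symmetry $q_*\le m'$. This gives $m\le m'$, a
contradiction.
\end{proof}

For $u\in L$ call the minimal elements of $L-[0,u]$ the \emph{pivots} of $u$.
A pivot $r$ is join-irreducible, and $r_*=ru$.

\begin{lemma}\label{lemma:pivot}
There is a non-modular pair $(u,p)$ such that $h(u,p)=\mu$ and $p$ is a pivot
of $u$.
\end{lemma}
\begin{proof}
Among the non-modular pairs $(u,y)$ with $h(u,y)=\mu$ choose one where $u$ is
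maximal, and let $p\le y$ be a pivot of $u$. If $(u,p)$ were modular, then
$h(u\vee p,y)=\mu$ by Proposition \ref{prop:h}(b). The join of this pair is
$1$, so it would be non-modular, against the choice of $u$. Thus $(u,p)$ is
non-modular, and $\mu\le h(u,p)\le h(u,y)=\mu$.
\end{proof}

Fix such a pair; from now on pivots are pivots of $u$. Note that $u\ne1$.
Define
$$
 \eta(x)=g(x)-g(xu)=h(x,u)-g(u),
$$
and let $\eps=\eta(p)=\mu-g(u)$. The function $\eta$ is increasing, and
$\eta(1)>\eps$. For pivots $r,s$ write $r\sim s$ if
$$
 \eta(r)=\eta(s)=\eta(r\vee s)=\eps .
$$

\begin{lemma}\label{lemma:cover}
Suppose $r\le x$ is a pivot and $\eta(r)=\eta(x)=\eps$. Then $x=xu\vee r$,
and $\eta(y)=\eps$ whenever $y\le x$ and $y\not\le u$.
\end{lemma}
\begin{proof}
As $x\ne1$, every $y\le x$ satisfies $g(xu\vee y)=g(xu)+\eta(y)$. For $y=r$
this equals $g(x)$, so $x=xu\vee r$. Since $r$ covers $ru$, it follows that
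$x$ covers $xu$. Thus $y\not\le u$ implies $xu\vee y=x$, and then
$\eta(y)=\eps$.
\end{proof}

\begin{lemma}\label{lemma:transitive}
The relation $\sim$ is transitive.
\end{lemma}
\begin{proof}
Let $r\sim s\sim t$. Put $a=r\vee s$, $b=t\vee s$, $c=r\vee t$, and
$d=au\vee bu$. None of $a,b,d$ equals $1$, so $(r,s)$, $(t,s)$ and $(au,bu)$
are modular pairs. From $s\le ab$ we get $\eta(a)=\eta(b)=\eta(ab)=\eps$,
hence
$$
 h(a,b)=h(au,bu)+\eps=g(d)+\eps\le\mu .
$$
Thus $h(r,t)\le\mu$, and $(r,t)$ is modular by Lemma
\ref{lemma:irreducible}. Now (T) gives $h(c,d)\le g(d)+\eps$, that is,
$g(c)-g(cd)\le\eps$. As $cd\le cu$, we obtain
$\eps=\eta(r)\le\eta(c)\le\eps$.
\end{proof}

\begin{lemma}\label{lemma:ideal}
Let $R$ consist of those $x$ for which $\eta(x)=\eps$ and $x\ge r$ for some
pivot $r\sim p$. Then $I=[0,u]\cup R$ is a modular ideal.
\end{lemma}
\begin{proof}
Let $x\in R$ with pivot $r\le x$, $r\sim p$, and let $y\le x$, $y\not\le u$.
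Choose a pivot $s\le y$. By Lemma \ref{lemma:cover}, $\eta$ equals $\eps$ at
$y$, at $s$, and at $r\vee s$. So $s\sim r\sim p$ and $y\in R$. Thus $I$ is
downward closed.

Next let $(v,w)$ be a modular pair in $I$, and $z=v\vee w$. We may assume
that $v\in R$, with pivot $r\le v$, $r\sim p$. It suffices to prove
$\eta(z)=\eps$. If $w\le u$, this follows from Proposition \ref{prop:h}(b),
as $h(z,u)=h(v,u)$.

Otherwise $w\in R$, with pivot $s\le w$, $s\sim p$. Put $b=r\vee s$. Then
$\eta(b)=\eps$ by Lemma \ref{lemma:transitive}, and Lemma \ref{lemma:cover}
gives
$$
 v=vu\vee r,\qquad b=bu\vee r,\qquad w=wu\vee s .
$$
Let $a=vu\vee bu$ and $d=wa\vee s$. The elements $vu$, $r$, $bu$ are pairwise
modular, since their joins $v,b,a$ differ from $1$. The pair $(wa,s)$ is
modular since $d\le w$. From $bu\le a\le u$ and $s\le b$ we get $ab=bu$ and
$sa=su$. Therefore $g(d)=g(wa)+\eps$, and (T) yields
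$$
 h(v,d)\le h(a,b)=g(a)+\eps .
$$
Furthermore, as $h(w,a)\le h(w,u)$,
$$
 g(w)-g(d)=g(wu)-g(wa)\le g(u)-g(a).
$$
By Proposition \ref{prop:h}(a) the last two inequalities give
$$
 h(v,w)\le h(v,d)+g(w)-g(d)\le g(u)+\eps=\mu .
$$
Hence $z\ne1$. Now $z=vu\vee wu\vee b=zu\vee b$, and $(zu,b)$ is a modular
pair. Thus $\eta(z)=\eta(b)=\eps$.
\end{proof}

\section{Principal polymatroids}\label{sec:final}

\subsection{Information inequalities}

\begin{theorem}\label{thm:zy}
A principal polymatroid is flat-modular if and only if it has no V\'amos
quadruple. Consequently $(*)$ holds for polymatroids satisfying the
Zhang--Yeung inequality, for those satisfying the Ingleton inequality, and
for almost entropic polymatroids.
\end{theorem}
\begin{proof}
Suppose the polymatroid is flat-modular, and the flats $A,B,C,D$ satisfy
$f(A,B|C)=f(A,B|D)=0$. By \eqref{eq:translate} the corresponding lattice
elements satisfy $c=ac\vee bc$ and $d=ad\vee bd$. So
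$h(c,d)\le g(a\vee b)=h(a,b)$, and this is not a V\'amos quadruple.

Conversely, suppose that the polymatroid is principal, has no V\'amos
quadruple, and is not flat-modular. Its corank lattice has property (T) by
Proposition \ref{prop:triangle}. Choose a minimal element $t$ that is the
join of a non-modular pair. The interval $[0,t]$ inherits (T), and it is
principal because its modular ideals are modular ideals of the whole lattice.
Thus it satisfies the assumptions of Section \ref{sec:lemmas}. The modular
ideal of Lemma \ref{lemma:ideal} contains $u$ and $p$, but not their join
$t$. So it has no largest member, a contradiction.
\end{proof}

\subsection{Restrictions}

\begin{theorem}\label{thm:universal}
Every polymatroid is a restriction of a counterexample to $(*)$. If the
polymatroid is integer and has rank $r\ge2$, then the counterexample can be
chosen extremal, of rank $r$, and with all values in $\frac12\mathbb Z$.
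\end{theorem}
\begin{proof}
First let $(f,M)$ be integer of rank $r\ge2$. Add a set $Z$ of $r$ new
elements freely, giving $AY$ the value $\min\{f(A)+|Y|,r\}$ for
$A\subseteq M$, $Y\subseteq Z$. Let $(L,g_0)$ be the corank lattice of this
extension, with the map $\sigma$ of Proposition \ref{prop:dictionary}. Each
proper flat misses an element of $Z$, so
\begin{equation}\label{eq:step}
 \text{each $x\ne0$ has some $y<x$ with $g_0(y)=g_0(x)-1$.}
\end{equation}
In particular, the atoms of $L$ are the elements with $g_0=1$. We build a
linear space whose subspace lattice consists of a copy of $L$ together with
the points and the lines.

\smallskip
\emph{The space.}
Going upwards in $L$, we define for each $x\ne0$ a set $N_x$ of at least
three new points, said to have \emph{type} $x$, and a family $\Lambda_x$ of
lines. Write $S_x=\bigcup\{N_y:0<y\le x\}$. We will ensure the following.
\begin{itemize}
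\item[(i)] Members of $\Lambda_x$ are subsets of $S_x$ and meet $N_x$.
\item[(ii)] Two points of $S_x$ lie in exactly one member of $\Lambda_x$ if
the join of their types is $x$, and in none otherwise.
\end{itemize}
If $x$ is an atom, let $N_x$ have three points and $\Lambda_x=\{N_x\}$.

Otherwise let $V=\bigcup\{N_y:0<y<x\}$ and $m=|V|\ge3$. Call a pair of points
of $V$ \emph{open} if the join of their types is $x$. We need permutations
$\pi_v$, $v\in V$, of a set $J$ such that $\pi_v$ and $\pi_{v'}$ agree at
exactly one place if $\{v,v'\}$ is open, and nowhere if it is not. Let $J$ be
a disjoint union of copies of $\mathbb Z_{m+1}$, each of them invariant under
all $\pi_v$. On the first copy the $\pi_v$ are pairwise different shifts.
There is one further copy for each open pair $\{v,v'\}$. On it $\pi_v$ is the
transposition $(0\,1)$, $\pi_{v'}$ is the shift by $1$, and the other $m-2$
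permutations are the shifts by $2,\dots,m-1$. The only agreement on this copy
is $\pi_v(0)=\pi_{v'}(0)$.

Let $N_x$ be the disjoint union of $U=\{u_j:j\in J\}$ and
$W=\{w_j:j\in J\}$. The family $\Lambda_x$ consists of $U$, $W$, and the sets
$$
 \ell_{jk}=\{u_j,w_k\}\cup\{v\in V:\pi_v(j)=k\},\qquad j,k\in J .
$$
Properties (i) and (ii) hold by the choice of the permutations. They imply
that $P=S_1$, with all these lines, is a linear space in which each $S_x$ is
a subspace. Clearly $S_x\cap S_y=S_{xy}$. The lines in $\Lambda_1$ show that
the space is connected.

\smallskip
\emph{Its subspaces.}
Let $T$ be a subspace not contained in a line. We show that $T=S_x$ for some
$x$. The line through points of types $y$ and $z$ has a point of type
$y\vee z$. So there is a largest type $x$ occurring in $T$. Then
$T\subseteq S_x$, and $x$ is not an atom. Let $U,W,V$ be the sets used at
$x$. The roles of $U$ and $W$ are symmetric.

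Suppose $T$ has at most one point in each of $U$ and $W$, and say
$u_j\in T$. Every $v\in T\cap V$ forces $w_{\pi_v(j)}\in T$, so $T$ lies in a
single line $\ell_{jk}$, which was excluded. Hence we may assume
$U\subsetneq T$. A point of $T\cap W$ now forces $V\subseteq T$, and a point
of $T\cap V$ forces $W\subseteq T$. Thus $T=S_x$.

In particular, $U$ and a point of $W$ span $S_x$, which contains the disjoint
lines $U$ and $W$. So Claim \ref{claim:nonmodular} applies.

\smallskip
\emph{The ranks.}
We prove $g(S_x)=2g_0(x)$ by induction. This is clear for $0$ and for atoms.
Let $g_0(x)\ge2$. For $y,z<x$,
$$
 h(S_y,S_z)=2\big(g_0(y)+g_0(z)-g_0(yz)\big)\le2g_0(x).
$$
Every proper subspace $T$ of $S_x$ has $g(T)\le2g_0(x)-2$. So
$h(T,T')\le2g_0(x)$ also when $T'$ is a point or a line. Finally, $U$ is
disjoint from $S_y$, so $h(S_y,U)=2g_0(x)$ for the element $y$ given by
\eqref{eq:step}.

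Now put $H_i=S_{\sigma(i)}$ for $i\in M$, and append all subspaces to this
list. The polymatroid \eqref{eq:space} has rank $2r$, and on $A\subseteq M$
its value is $2g_0(1)-2g_0(\sigma(A))=2f(A)$. By Claims
\ref{claim:principal}--\ref{claim:nonmodular}, half of it is the required
extension.

\smallskip
\emph{The general case.}
Adding an element if necessary, assume $f\ne0$. As $\Gamma_{\!M}$ is a
rational cone, $f=\sum_j\lambda_jf_j$, where $\lambda_j>0$ and the $f_j$ are
integer polymatroids of rank at least two. Let $(L_j,g_j)$ and $\sigma_j$
describe a counterexample extending $f_j$. The product of the $L_j$ with the
function $\sum_j\lambda_jg_j$ is a corank lattice, and it has a non-modular
pair. A modular ideal in it meets each factor $L_j$ in a modular ideal, which
has a largest member $t_j$. Elements supported on disjoint sets of factors
form a modular pair, so $(t_j)_j$ belongs to the ideal and is its largest
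member. Thus the product is principal. Apply Proposition
\ref{prop:dictionary}, sending $i\in M$ to $(\sigma_j(i))_j$ and adding one
ground element for each element of the product.
\end{proof}

\subsection{Extremal rays}

For large $n$ the submodular cone on $n$ elements has at least $2^{2^{n-2}}$
extremal rays \cite{lpp}. To find many principal extremal rays we need linear
spaces with many points but with a short list $(H_i)$. They come from the
proper nearfield of order nine.

Let $K=\mathbb F_3^2$, and let $Q\le\mathrm{SL}(2,3)$ be the quaternion group
generated by
$$
 \mathbf i=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
 \mathbf j=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$
Each non-identity element of $Q$ has $-I$ among its powers, so $Q$ acts
regularly on the eight non-zero vectors. Fix a non-zero $e\in K$. For
$\alpha\in K$ let $q_\alpha\in Q\cup\{0\}$ be the matrix with
$q_\alpha e=\alpha$, and put $\alpha\circ\tau=q_\alpha\tau$. This product is
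associative, has unit $e$, and is additive in $\tau$. Since $I+\mathbf i$ has
determinant $-1$, it is not in $Q\cup\{0\}$. So for $\alpha=e$,
$\beta=\mathbf ie$ and a suitable $\tau_0$,
\begin{equation}\label{eq:nearfield}
 (\alpha+\beta)\circ\tau_0\ne\alpha\circ\tau_0+\beta\circ\tau_0 .
\end{equation}

For $v\in K^d$ define $v\circ\tau$ coordinatewise. The \emph{directions}
$v\circ K$, $v\ne0$, are additive subgroups of order nine, and every non-zero
vector is in exactly one of them. Their cosets are thus the lines of a linear
space on $K^d$. Some coordinate is injective on any given line, so a line has
at most two points in the cube $\{0,e\}^d$.

Fix a subset $\Delta$ of this cube. The traces of the lines make
$P_\Delta=K^d-\Delta$ a linear space with at least seven points on each line.
Consider the equations
\begin{equation}\label{eq:list}
 x_i=\gamma\qquad\text{and}\qquad x_j=qx_i+\gamma\quad(i<j),
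\end{equation}
where $q\in Q$ and $\gamma\in K$. Their number is $9d+36d(d-1)\le36d^2$. Each
of them defines a subspace, because $v_j=qv_i$ implies
$v_j\circ\tau=q(v_i\circ\tau)$. For $\Delta=\emptyset$ the next claim is
essentially the description by Djagba and Howell \cite{dh} of the subgroups
of $K^d$ closed under multiplication.

\begin{claim}\label{claim:equations}
Every subspace of $P_\Delta$ is the set of solutions in $P_\Delta$ of some of
the equations \eqref{eq:list}.
\end{claim}
\begin{proof}
This is clear for the empty set and for points, so let $S$ be a larger
subspace. Call a line of $K^d$ \emph{full} if it has two points in $S$; then
all of its points outside $\Delta$ are in $S$. For $s\in S$ the reflection
$x\mapsto2s-x$ sends each line to a parallel line, and preserves the lines
through $s$. So it maps $S$ into $S\cup\Delta$. The image of a full line
therefore has at least $7-2$ points in $S$, and is full. In characteristic
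three the translation by $s-s'$ is a product of the reflections in $s$ and
$s'$. Hence it preserves fullness for all $s,s'\in S$.

Let $V$ be the union of the directions of the full lines. We have shown that
$$
 S=(s+V)\cap P_\Delta\quad\text{for every }s\in S .
$$
The set $V$ is closed under $v\mapsto v\circ\tau$ and $v\mapsto-v$. It is
also closed under addition. Indeed, let $v,w\in V$. Among the nine points $s$
of a full line, at most six have one of $s$, $s-v$, $s+w$ in $\Delta$. For
any other $s$ both $s-v$ and $s+w$ are in $S$, so $v+w\in V$.

Choose a non-zero $v\in V$ of minimal support. Suppose $w\in V$ and
$i\in\supp v\cap\supp w$. Take multiples $v'\in v\circ K$ and
$w'\in w\circ K$ with $v'_i=\alpha$ and $w'_i=\beta$. The vector
$$
 (v'+w')\circ\tau_0-v'\circ\tau_0-w'\circ\tau_0
$$
is in $V$, is non-zero by \eqref{eq:nearfield}, and vanishes outside
$\supp v\cap\supp w$. By minimality $\supp v\subseteq\supp w$. Thus a member
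of $V$ which vanishes at one place of $\supp v$ vanishes on all of it. It
follows that $V=v\circ K+V'$, where $V'$ consists of the members of $V$
vanishing on $\supp v$. Repeating the argument in $V'$, we write $V$ as a sum
of directions with pairwise disjoint supports.

Consequently $s+V$ is defined by the equations $x_i=s_i$ for $i$ outside
these supports, together with $x_j-s_j=q_{v_j}q_{v_i}^{-1}(x_i-s_i)$ for
$i<j$ in the support of the same summand $v\circ K$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $|M|=n$. At most $2^{n^2}$ extremal rays of $\Gamma_{\!M}$ are principal
and satisfy the Zhang--Yeung inequality. If $n\ge144$, then at least
$2^{2^{\lfloor\sqrt n/6\rfloor}}$ extremal rays are counterexamples to $(*)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:zy} the polymatroids in the first statement are
flat-modular, so their flats form a modular lattice under inclusion. Its
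join-irreducible elements are closures of singletons. By Dilworth's theorem
\cite{dilworth} a finite modular lattice has equally many meet-irreducible
and join-irreducible elements. So the flats are the intersections formed from
at most $n$ subsets of $M$, which leaves at most $2^{n^2}$ possible families
of flats. In a flat-modular polymatroid
$$
 \delta_f(A,B)=f(\cl(A)\cap\cl(B))-f(A\cap B).
$$
Hence the flats determine which of the inequalities defining $\Gamma_{\!M}$
are tight, and each family belongs to at most one flat-modular extremal ray.

For the second statement let $d=\lfloor\sqrt n/6\rfloor\ge2$. Index the
equations \eqref{eq:list} by $M$, allowing repetitions. For
$\Delta\subseteq\{0,e\}^d$ let $H_i$ be the set of solutions of the $i$-th
equation in $P_\Delta$. By Claims \ref{claim:equations},
\ref{claim:principal} and \ref{claim:extremal}, formula \eqref{eq:space}
gives a principal extremal polymatroid on $M$. The subspace
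$x_3=\dots=x_d=0$ contains two disjoint lines. By the proof of Claim
\ref{claim:equations}, its non-empty proper subspaces are points and lines.
So it is spanned by a line and a point, and Claim \ref{claim:nonmodular}
applies.

The maximal proper flats of this polymatroid correspond to the points of
$P_\Delta$. The flat of a point lists the equations it satisfies, and these
give its coordinates. Thus the $2^{2^d}$ choices of $\Delta$ yield different
rays.
\end{proof}

We do not know whether $\sqrt n$ in Theorem \ref{thm:count} can be replaced
by a linear function of $n$.

\end{document}
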